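# An Edgeworth expansion for the $L_1$ error of the Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Groeneboom, Hooghiemstra and Lopuhaä (1999) proved that the $L_1$ error of the Grenander estimator is asymptotically normal, for a positive decreasing density on $[0,1]$ whose derivative is bounded away from zero and whose second derivative is bounded. Under the same conditions, and with the same centering and scaling, we prove a one-term Edgeworth expansion. The correction has order $n^{-1/6}$, and the remainder is uniformly of order $n^{-1/3}$, up to a power of $\log n$. Hence the normal approximation has error $O(n^{-1/6})$, and we exhibit densities for which this order is attained. We also obtain the second term of the $L_1$ risk.

*AMS subject classifications.* Primary 62E20, 62G07; secondary 60F05, 60J65.

*Key words and phrases.* Berry–Esseen bound, Brownian motion with parabolic drift, concave majorant, Edgeworth expansion, $L_1$-norm, monotone density.

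## 1 Introduction

Consider a sample of size $n$ from a decreasing density $f$ on $[0,1]$, with distribution function $F$ and empirical distribution function $F_n$. The Grenander estimator $\hat f_n$ is the left slope of the least concave majorant of $F_n$. We assume that $f$ is twice differentiable and that

(A1) $0<f(1)\le f(0)<\infty$;

(A2) $0<\inf_{(0,1)}|f'|\le\sup_{(0,1)}|f'|<\infty$;

(A3) $\sup_{(0,1)}|f''|<\infty$.

For a standard two-sided Brownian motion $W$, let $V(c)$ be the location of the maximum of $W(s)-(s-c)^2$, and let $\xi(c)=V(c)-c$, which is a stationary process. Put
$$
\mu=2E|V(0)|\int_0^1\left|\tfrac12f'f\right|^{1/3}dx,\qquad \sigma^2=8\int_0^\infty\operatorname{cov}(|\xi(0)|,|\xi(c)|)\,dc,
$$
$$
T_n=n^{1/6}\left\{n^{1/3}\|\hat f_n-f\|_1-\mu\right\}.
$$
The main theorem of Groeneboom, Hooghiemstra and Lopuhaä (1999), referred to below as GHL, states that under (A1)–(A3), $T_n$ converges in distribution to $N(0,\sigma^2)$. The result was announced in Groeneboom (1985), and its proof builds on Groeneboom (1989).

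Later work has changed the loss, the model or the smoothness assumption. Durot (2002) treats regression, and Kulikov and Lopuhaä (2005) treat the $L_k$ error for $k<5/2$. Durot (2007) covers a general class of models, with a derivative that is Hölder continuous of order larger than $3/4$. Lopuhaä and Musta (2016) consider the Hellinger loss, and Kieffer and Rohde (2025) consider binary regression with a flattening regression function. Durot and Lopuhaä (2018) give a survey. At a fixed point, Han and Kato (2022) prove Berry–Esseen bounds for isotonic regression. For $T_n$ we know of no earlier rate of convergence. The question matters in testing goodness of fit, because $T_n$ behaves like a normalized sum of only about $n^{1/3}$ terms.

We determine the leading term of the error in the normal approximation. It involves three universal constants. The first is $f_V(0)$, where $f_V$ is the density of $V(0)$; this density is smooth and symmetric (Groeneboom (1989)). The other two are
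$$
\gamma=8\iint_{\mathbb R^2}\operatorname{cum}(|\xi(0)|,|\xi(c)|,|\xi(c')|)\,dc\,dc',
$$
$$
\beta=E\max_{s\ge0}\{W(s)-s^2\}+2\int_0^\infty\big\{E|V_+(c)-c|-E|V(0)|\big\}\,dc .
$$
Here cum denotes a joint cumulant, and $V_+(c)$ is the location of the maximum of $W(s)-(s-c)^2$ over $s\ge0$. The density enters through
$$
\rho(x)=\left(\frac{2f(x)^2}{|f'(x)|}\right)^{1/3},\qquad \bar\rho=\int_0^1\rho f\,dx,\qquad m=\beta\{\rho(0)+\rho(1)\}-\tfrac12f_V(0)\bar\rho .
$$
Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Theorem 1.1** (Main theorem). *Let $f$ be a twice differentiable decreasing density on $[0,1]$ satisfying (A1)–(A3). Then $\sigma>0$, and there is a constant $C$, depending only on $f$, such that for all $n\ge3$,*
$$
\sup_{x\in\mathbb R}\left|P\{T_n\le\sigma x\}-\Phi(x)+n^{-1/6}\phi(x)\left\{\frac m\sigma+\frac{\gamma\bar\rho}{6\sigma^3}(x^2-1)\right\}\right|\le Cn^{-1/3}(\log n)^C .
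$$

**Corollary 1.1.** *Under the conditions of Theorem 1.1 the following hold.*

*(i) The sequence $n^{1/6}\sup_x|P\{T_n\le\sigma x\}-\Phi(x)|$ has a finite limit, which is positive unless $m=\gamma=0$. It is positive for the density proportional to $2-\eta x-x^2$, for every sufficiently small $\eta>0$.*

*(ii) Uniformly in $x\ge0$, $P\{|T_n|\le\sigma x\}=2\Phi(x)-1+O(n^{-1/3}(\log n)^C)$.*

*(iii) $E\|\hat f_n-f\|_1=\mu n^{-1/3}+mn^{-2/3}+O(n^{-5/6}(\log n)^C)$.*

The first term of $m$ comes from the endpoints of the support. The second comes from the fact that the sample size is fixed, which in GHL is the difference between Brownian bridge and Brownian motion. We show that $\beta>0$. We do not prove that $\gamma\ne0$, so the exactness of the rate $n^{-1/6}$ remains open for densities with $m=0$.

The strong approximation in GHL changes $T_n$ by $O_p(n^{-1/6}(\log n)^3)$, which is more than the term we want to find. We therefore use Brownian motion only locally. In Section 2, $T_n$ is written as an integral of local functionals of a point process, which is then replaced by a Poisson process. Section 3 gives the cumulants of orders two and three. The expectation needs greater accuracy and is treated in Section 4, by a corrected diffusion approximation in the spirit of Siegmund (1979). The effects of the skewness and the overshoot of the Poisson process turn out to cancel, and so does the average effect of $f''$.

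Section 5 deals with characteristic functions. Its main observation is that, with probability bounded away from zero, adding $k$ points to a given short interval changes the unnormalized error by exactly $k$, and likewise by exactly $-k$. This takes the place of a conditional Cramér condition such as that of Götze and Hipp (1983). It also lets us return to a fixed sample size by Fourier inversion, a classical device used by Holst (1979) and, for $L_p$-norms, by Beirlant and Mason (1995).

## 2 Localization

From now on (A1)–(A3) are in force and $n$ is large. We write
$$
\ell=\log n,\qquad \varepsilon=n^{-1/3},\qquad D=\varepsilon\ell .
$$
The letters $C$ and $c_0$ denote positive constants that depend only on $f$ and may change between formulas. We write $\tilde O(a_n)$ for a quantity bounded in absolute value by $C\ell^Ca_n$, and call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. All such bounds are uniform in the free variables, over the ranges indicated.

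It is convenient to work on the probability scale. Let $Q=F^{-1}$ and $\psi=Q'=1/(f\circ Q)$. Both $\psi$ and $\psi'=(|f'|/f^3)\circ Q$ are bounded away from zero and infinity, and $\psi''$ is bounded. For $p\in[0,1]$ define
$$
\omega(p)=n^{-1/3}\rho(Q(p))^2,\qquad q(p)=\{n\omega(p)\}^{1/2}.
$$
Then $\omega$ and $1/q$ are of exact order $\varepsilon$, the function $\omega/\varepsilon$ is Lipschitz, and
$$
q\omega\psi'/\psi=2. \tag{2.1}
$$
Let $\Pi(r)=nF_n(Q(r))$, the counting process of a uniform sample, and put
$$
H_p(r)=\Pi(r)-nQ(r)/\psi(p).
$$
If $\hat r(p)$ is the largest maximizer of $H_p$ on $[0,1]$, define
$$
Y(p)=\frac{Q(\hat r(p))-Q(p)}{\psi(p)\omega(p)},\qquad M_i=H_i(\hat r(i))-H_i(i),\quad i=0,1. \tag{2.2}
$$

**Lemma 2.1.** *We have*
$$
T_n=n^{-1/2}(M_0+M_1)+2\int_0^1\omega(p)^{-1/2}\big\{|Y(p)|-E|V(0)|\big\}\,dp. \tag{2.3}
$$

**Proof:** Let $U_n(a)$ be the largest maximizer of $F_n(x)-ax$ on $[0,1]$. Let $g$ be the inverse of $f$, extended by $1$ on $(0,f(1))$ and by $0$ on $(f(0),\infty)$. Computing the area between the graphs in two ways, as in GHL, gives
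$$
\|\hat f_n-f\|_1=\int_0^\infty|U_n(a)-g(a)|\,da. \tag{2.4}
$$
The convex function $a\mapsto\max_x\{F_n(x)-ax\}$ has derivative $-U_n(a)$ almost everywhere. It equals $1$ at $a=0$ and vanishes for large $a$. So the ranges $a>f(0)$ and $a<f(1)$ contribute $M_0/n$ and $M_1/n$ to (2.4).

On the remaining range substitute $a=1/\psi(p)$, so that $U_n(a)=Q(\hat r(p))$ and $g(a)=Q(p)$. By (2.1),
$$
n^{1/2}|Q(\hat r(p))-Q(p)|\,\psi'(p)/\psi(p)^2=2\omega(p)^{-1/2}|Y(p)|. \tag{2.5}
$$
Finally, $2E|V(0)|\int_0^1\omega^{-1/2}dp=n^{1/6}\mu$. □

In the rest of the paper, $\hat r(p)$ denotes the largest maximizer of $H_p$ over the *window*
$$
I_p=[p-D,p+D]\cap[0,1].
$$
We define $Y(p)$, $M_0$ and $M_1$ by (2.2) with this $\hat r$, and write $T$ for the resulting right-hand side of (2.3). Then $|Y(p)|\le C\ell$, and $Y(p)$ depends only on the points of $\Pi$ in $I_p$.

**Lemma 2.2.** *The probability $P\{T\ne T_n\}$ is negligible. For every configuration of points, $p\mapsto\hat r(p)$ is nondecreasing.*

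**Proof:** Theorem 2.1 of GHL states that $P\{n^{1/3}|U_n(a)-g(a)|>x\}\le2e^{-c_0x^3}$ for $a\in[f(1),f(0)]$ and $x>0$. Apply it at $a=1/\psi(p)$, for $p$ in a grid of mesh at most $D/2$. By the monotonicity of $U_n$, outside an event of negligible probability the unrestricted maximizer lies in $I_p$ for every $p$.

Next suppose that $p<p'$ and $r'=\hat r(p')<\hat r(p)=r$. Then $r$ and $r'$ belong to both windows. Since $\psi$ is increasing, $H_p(r)\ge H_p(r')$ implies $H_{p'}(r)>H_{p'}(r')$, a contradiction. □

Until the proof of Theorem 1.1, we let $\Pi$ be a Poisson process of rate $n$ on $[0,1]$, and define $T$ by the same formula. Put
$$
S=n^{-1/2}\{\Pi(1)-n\}.
$$
The original model is recovered by conditioning on $S=0$.

## 3 Brownian motion approximation

We use two standard facts. The first is the tail bound
$$
P\{W(s)\ge s^2\text{ for some }|s|\ge x\}\le2e^{-x^3/2}, \tag{3.1}
$$
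which follows from $s^2\ge(x^2+x|s|)/2$ for $|s|\ge x$. It bounds the tails of $\xi(c)$, and of $V_+(c)-c$ for $c\ge0$. Since $V_+(c)=V(c)$ unless $|\xi(c)|\ge c$, the integral defining $\beta$ converges. For the integral defining $\gamma$, let $x=|c|\vee|c'|$. The points $0,c,c'$ split into two groups at distance at least $x/2$. Restricting each maximization to a neighborhood of radius $x/4$ makes the two groups independent. Hence the cumulant is $O(e^{-c_0x^3})$. The covariance in $\sigma^2$ decays in the same way.

The second fact is the Komlós–Major–Tusnády approximation; see Ethier and Kurtz (1986), Section 7.5. A unit Poisson process $N$ can be coupled with a Brownian motion $W$ so that, for $L\ge2$ and $x>0$,
$$
P\Big\{\sup_{t\le L}|N(t)-t-W(t)|>C\log L+x\Big\}\le Ce^{-x/C}. \tag{3.2}
$$

Bounds of the following type were used for isotonic estimators by Durot (2002) and Han and Kato (2022).

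**Lemma 3.1.** *Let $\varphi(0)=0$ and $|\varphi'|\le\lambda$ on $[0,t]$. Then for all $z\in\mathbb R$ and $\eta>0$,*
$$
P\Big\{z\le\max_{[0,t]}(W-\varphi)\le z+\eta\Big\}\le C\eta(\lambda+t^{-1/2}).
$$

**Proof:** We may take $z\ge0$. If $W-\varphi$ reaches $z$ before time $t/2$, then on the event in question it rises by at most $\eta$ during the next $t/2$ units of time. By the strong Markov property, this has probability at most
$$
P\Big\{\max_{s\le t/2}(W(s)-\lambda s)\le\eta\Big\}=\Phi\Big(\frac{\lambda t/2+\eta}{\sqrt{t/2}}\Big)-e^{-2\lambda\eta}\Phi\Big(\frac{\lambda t/2-\eta}{\sqrt{t/2}}\Big)\le C\eta(\lambda+t^{-1/2}).
$$
Otherwise the maximum over $[t/2,t]$ lies in $[z,z+\eta]$. That maximum is the sum of $W(t/2)$ and an independent variable, so its density is at most $(\pi t)^{-1/2}$. □

Fix $p_0\in[0,1]$, write $\omega=\omega(p_0)$ and $q=q(p_0)$, and define
$$
X(s)=q^{-1}\{\Pi(p_0+\omega s)-\Pi(p_0)-q^2s\}.
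$$
This is a centered Poisson process with jumps of size $1/q$ and unit variance per unit time.

**Lemma 3.2.** *There is a two-sided Brownian motion $W$ with the following properties. Let $p=p_0+\omega c$ and $r=p_0+\omega s$ range over $[0,1]$, subject to $|p-p_0|\le5D$ and $|r-p_0|\le6D$. Outside an event of negligible probability, for all such $p$ and $r$, we have $X(s)=W(s)+\tilde O(\varepsilon)$ and*
$$
q^{-1}\{H_p(r)-H_p(p_0)\}=W(s)-(s-c)^2+c^2+\tilde O(\varepsilon). \tag{3.3}
$$
*Moreover,*

*(i) $E|Y(p)-\xi(c)|=\tilde O(\varepsilon)$, if $D\le p\le1-D$;*

*(ii) $E|Y(p)-(V_+(c)-c)|=\tilde O(\varepsilon)$, if $p_0=0$.*

*The mirror image of (ii) holds for $p_0=1$.*

**Proof:** Apply (3.2), with $x=\ell^2$, on each side of $p_0$. The left-hand side of (3.3) is $X(s)$ plus a function that vanishes at $s=0$. By (2.1), the derivative of this function is
$$
q\{1-\psi(p_0+\omega s)/\psi(p)\}=-2(s-c)+\tilde O(\varepsilon).
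$$
This gives (3.3).

Let $I$ be the window $I_p$ on the $s$-scale; its length is of order $\ell$. Let $\hat s=(\hat r(p)-p_0)/\omega$, and let $V_I$ maximize $W(s)-(s-c)^2$ over $I$. Suppose that (3.3) holds and that a given point $y$ lies between $\hat s$ and $V_I$. Then the maxima of $W(s)-(s-c)^2$ over the two parts of $I$ separated by $y$ differ by $\tilde O(\varepsilon)$. Measured from the value at $y$, these maxima are independent, and one of the two parts has length at least $1$. By Lemma 3.1, the probability that $y$ lies between $\hat s$ and $V_I$ is therefore $\tilde O(\varepsilon)$.

Integration over $y\in I$ gives $E|\hat s-V_I|=\tilde O(\varepsilon)$. Now $Y(p)=\hat s-c+\tilde O(\varepsilon)$. By (3.1), $V_I$ equals $V(c)$ in case (i) and $V_+(c)$ in case (ii), except with negligible probability. □

Let $\kappa_{jk}$ be the joint cumulant of $j$ copies of $T$ and $k$ copies of $S$.

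**Lemma 3.3.** *Up to errors $\tilde O(\varepsilon)$,*
$$
\kappa_{20}=\sigma^2,\qquad\kappa_{02}=1,\qquad\kappa_{30}=n^{-1/6}\gamma\bar\rho,\qquad\kappa_{12}=n^{-1/6}f_V(0)\bar\rho,\qquad\kappa_{11}=\kappa_{21}=\kappa_{03}=0.
$$

**Proof:** We have $\kappa_{02}=1$ and $\kappa_{03}=n^{-1/2}$ exactly. Let $j\ge1$ and $j+k\in\{2,3\}$, and expand the first argument $T$ according to (2.3). Recall that a cumulant vanishes when its arguments split into two independent groups.

Consider first $M_0$, $M_1$ and the integral over $p\notin[5D,1-5D]$. These interact only with the parts of $T$ and $S$ that come from within $CD$ of an endpoint. All these variables have $L_3$-norm $\tilde O(n^{-1/6})$; for $n^{-1/2}M_i$ this follows from (3.3) and $0\le M_i\le\Pi(1)+Cn$. Their contribution is thus $\tilde O(\varepsilon)$.

Now let $p\in[5D,1-5D]$. In a cumulant whose first argument is $|Y(p)|$, each further copy of $T$ can be restricted to the integral over $|p'-p|\le4D$. Each copy of $S$ can be restricted to the points within $5D$ of $p$. Apply Lemma 3.2 with $p_0=p$, and put
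$$
\Lambda=2\int_{|c|\le4D/\omega}|\xi(c)|\,dc,\qquad \bar W=W(d)-W(-d),\qquad d=5D/\omega.
$$
Up to additive constants, the restricted copies of $T$ and $S$ are $\omega^{1/2}\Lambda$ and $\omega^{1/2}\bar W$, with errors of $L_1$-norm $\omega^{1/2}\tilde O(\varepsilon)$. Without the factor $\omega^{1/2}$, all variables involved are $\tilde O(1)$ outside an event of negligible probability, and their moments grow at most polynomially in $n$. Therefore
$$
\kappa_{jk}=2\int_{5D}^{1-5D}\omega^{(j+k-2)/2}\operatorname{cum}\big(|\xi(0)|,\underbrace{\Lambda,\dots,\Lambda}_{j-1},\underbrace{\bar W,\dots,\bar W}_{k}\big)\,dp+\tilde O(\varepsilon).
$$
Since $\int_0^1\omega^{1/2}dp=n^{-1/6}\bar\rho$, the statements for $k=0$ follow from the decay of the cumulants of $\xi$. The reflection $W(s)\mapsto W(-s)$ preserves $|\xi(0)|$ and $\Lambda$ and changes the sign of $\bar W$. So the integrand vanishes for $k=1$.

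For $k=2$, the cumulant is $G''(0)$, where $G(\theta)=E\,|V(0)|e^{\theta\bar W-\theta^2d}$. By the Cameron–Martin formula, the exponential factor adds a drift $\theta$ to $W$ on $[-d,d]$. By (3.1), up to a negligible error and for $|\theta|\le1$,
$$
G(\theta)=E|V(0)+\theta/2|=E|V(0)|+\tfrac14f_V(0)\theta^2+O(|\theta|^3).
$$
Also $G'(0)=0$, and $G'''=\tilde O(1)$ on $[0,1/n]$. Taking $\theta=1/n$ gives $G''(0)=\frac12f_V(0)+\tilde O(1/n)$. □

## 4 The expectation

The weight $\omega^{-1/2}$ in (2.3) has order $n^{1/6}$, so the error in Lemma 3.2(i) is too large for computing $ET$. In this section we gain a further factor $\tilde O(\varepsilon)$ on average over $p$.

For $t\in\mathbb R$ and $z\ge0$, let
$$
u(t,z)=P\{W(s)-W(t)-(s^2-t^2)\le z\text{ for all }s\ge t\}.
$$
This function is continuous and vanishes at $z=0$. By the Markov property it solves
$$
u_t+2tu_z+\tfrac12u_{zz}=0,\qquad z>0. \tag{4.1}
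$$
It is smooth up to the boundary, and
$$
|\partial_t^i\partial_z^ju(t,z)|\le C_{ij}(1+|t|)^{2i+j}. \tag{4.2}
$$
To see this, fix $t_0$ and put $L=1+|t_0|$. The function $(t,z)\mapsto u(t_0+t/L^2,z/L)$ takes values in $[0,1]$ and vanishes at $z=0$. On $|t|\le1$ it solves an equation of the form (4.1), whose drift coefficient and all its derivatives are bounded uniformly in $t_0$. The local interior and boundary Schauder estimates (Ladyženskaja, Solonnikov and Ural'ceva (1968), Chapter IV, Section 10) now give (4.2). We extend $u(t,\cdot)$ to $[-1,0)$ by its Taylor polynomial of degree four at zero.

Let $b$ be a constant multiple of $\ell$, small enough that $4b\,\omega(p)\le D$ for all $p$. For $|y|\le b$, $0\le t\le3b$ and $z\ge0$, put
$$
Z^0_t=z+(y+t)^2-y^2-W(t),\qquad k_j(y,t,z)=E\Big[\partial_z^ju(y+t,Z_t^0);\ \min_{[0,t]}Z^0\ge0\Big],\quad j=1,3.
$$
By (4.2) and Lemma 3.1, $k_j=\tilde O(1)$ and
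$$
|k_j(y,t,z)-k_j(y,t,z')|\le\tilde O(1)(1+t^{-1/2})|z-z'|. \tag{4.3}
$$

**Lemma 4.1.** *Let $\delta=1/q(p)$ for some $p$, let $\vartheta\in\{-1,1\}$, and put $X^\vartheta(t)=\vartheta\delta\{N(t/\delta^2)-t/\delta^2\}$, where $N$ is a unit Poisson process. Let $\zeta$ be a continuous nonrandom function with $\zeta=\tilde O(\varepsilon)$, and for $|y|\le b$ define*
$$
A=\sup_{0\le t\le3b}\Big\{X^\vartheta(t)-(y+t)^2+y^2-\int_0^t\zeta\Big\}.
$$
*There is an absolute constant $\lambda>0$ such that, for all $z\ge0$,*
$$
\begin{aligned}
P\{A\le z\}={}&u(y,z)+\int_0^{3b}\Big\{\zeta(t)k_1(y,t,z)-\frac{\vartheta\delta}6k_3(y,t,z)\Big\}dt\\
&+1_{\{\vartheta=1\}}\Big\{\frac\delta3u_z(y,z)+\tilde O(\varepsilon)e^{-\lambda z/\delta}\Big\}+\tilde O(\varepsilon^2).
\end{aligned}
$$

**Proof:** Let
$$
Z_t=z+(y+t)^2-y^2+\int_0^t\zeta-X^\vartheta(t),\qquad\tau=\inf\{t:Z_t<0\}.
$$
The generator of $(t,Z_t)$ is
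$$
\mathcal Lw=w_t+\{2(y+t)+\zeta(t)\}w_z+\delta^{-2}\{w(t,z-\vartheta\delta)-w(t,z)+\vartheta\delta w_z\}.
$$
We apply Dynkin's formula at time $\tau\wedge3b$ to a function $w$ that nearly vanishes at the exit point.

If $\vartheta=-1$, then $Z$ has no downward jumps, so $Z_\tau=0$. We take $w(t,z)=u(y+t,z)$.

If $\vartheta=1$, then $Z_\tau\in[-\delta,0)$, and we need a correction near the boundary. Let $\Theta$ be the renewal function of the uniform distribution on $[0,1]$. Thus $\Theta(x)=0$ for $x<0$, and $\Theta(x)=1+\int_{x-1}^x\Theta$ for $x\ge0$. By the renewal theorem with exponential remainder (Stone (1965)), $\Theta(x)=2x+\frac23+O(e^{-\lambda x})$ for some $\lambda>0$. Put $h(x)=\frac12\Theta(x)-x-\frac13$. Then
$$
h(x)=-x-\tfrac13\quad(-1\le x<0),\qquad h'(x)=h(x)-h(x-1)\quad(x>0,\ x\neq1).
$$
On $[0,\infty)$ the function $h$ is Lipschitz, and $|h|+|h'|\le Ce^{-\lambda x}$. We take
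$$
w(t,z)=u(y+t,z+\delta/3)+\delta u_z(y+t,0)h(z/\delta).
$$
For $-\delta\le z<0$, the second term cancels the linear Taylor term of the first, so $w(t,z)=\tilde O(\varepsilon^2)$.

In both cases, then, $w(\tau,Z_\tau)=\tilde O(\varepsilon^2)$ if $\tau\le3b$. Furthermore, $Z_{3b}\ge b^2$ outside an event of negligible probability, and $1-u(t,z)\le e^{-4tz}$ for $t>0$. It follows that
$$
Ew(\tau\wedge3b,Z_{\tau\wedge3b})=P\{A\le z\}+\tilde O(\varepsilon^2). \tag{4.4}
$$
By Taylor's formula, (4.1), (4.2) and the equation for $h$, we have for $z>0$,
$$
\mathcal Lw(t,z)=\Big(\zeta(t)u_z-\frac{\vartheta\delta}6u_{zzz}\Big)(y+t,z)+\tilde O(\varepsilon^2)+1_{\{\vartheta=1\}}\tilde O(1)e^{-\lambda z/\delta}. \tag{4.5}
$$
To control the last term, note that for $\vartheta=1$,
$$
\mathcal Le^{-\lambda z/\delta}=\{\delta^{-2}(e^\lambda-1-\lambda)+\tilde O(\delta^{-1})\}e^{-\lambda z/\delta}\ge c_0\delta^{-2}e^{-\lambda z/\delta}.
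$$
The function $e^{-\lambda z/\delta}$ is bounded by $e^\lambda$ on $[-\delta,\infty)$. So Dynkin's formula gives
$$
E\int_0^{\tau\wedge3b}e^{-\lambda Z_t/\delta}\,dt\le C\delta^2 .
$$

It remains to evaluate the contribution of the first term of (4.5). By (3.2), we can couple $Z$ and $Z^0$ within distance $\tilde O(\varepsilon)$ on $[0,3b]$, outside an event of negligible probability. By Lemma 3.1, the probability that exactly one of them has become negative by time $t$ is $\tilde O(\varepsilon)(1+t^{-1/2})$. The first term of (4.5) and its Lipschitz constant in $z$ are both $\tilde O(\varepsilon)$. Replacing $Z$ by $Z^0$ therefore changes its expected integral by $\tilde O(\varepsilon^2)$. Combining this with (4.4), and expanding $w(0,z)$, gives the lemma. □

**Theorem 4.1.** *In the Poisson model,*
$$
ET=n^{-1/6}\beta\{\rho(0)+\rho(1)\}+\tilde O(n^{-1/2}).
$$

**Proof:** Apply Lemma 3.2 with $p_0=0$. By (3.3), $EM_0=q(0)\{E\max_{s\ge0}(W(s)-s^2)+\tilde O(\varepsilon)\}$. Together with part (ii) of that lemma, this gives
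$$
n^{-1/2}EM_0+2\int_0^{5D}\omega^{-1/2}\{E|Y(p)|-E|V(0)|\}\,dp=\omega(0)^{1/2}\{\beta+\tilde O(\varepsilon)\}.
$$
The other endpoint is treated in the same way. We must therefore show that
$$
\int_{5D}^{1-5D}\omega^{-1/2}\{E|Y(p)|-E|V(0)|\}\,dp=\tilde O(n^{-1/2}). \tag{4.6}
$$

Fix $p\in[5D,1-5D]$, take $p_0=p$, and let $\hat s=(\hat r(p)-p)/\omega$. Taylor's formula gives
$$
|Y(p)|=|\hat s|+\frac{\omega\psi'(p)}{2\psi(p)}\,\hat s|\hat s|+\tilde O(\varepsilon^2).
$$
By Lemma 3.2(i) and the symmetry of $V(0)$, we have $E\hat s|\hat s|=\tilde O(\varepsilon)$. Hence
$$
E|Y(p)|=E|\hat s|+\tilde O(\varepsilon^2). \tag{4.7}
$$
The point $\hat s$ maximizes $X(s)-s^2-R_p(s)$ over the rescaled window, where $R_p(0)=0$ and, by (2.1),
$$
R_p'(s)=q\Big\{\frac{\psi(p+\omega s)}{\psi(p)}-1\Big\}-2s=\frac{2\omega}{\psi'(p)}\int_0^s(s-v)\psi''(p+\omega v)\,dv=\tilde O(\varepsilon). \tag{4.8}
$$
By (3.3) and Gaussian tail bounds as in (3.1), all maximizers lie in $(-b,b)$, except with negligible probability.

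Let $|y|\le b$. Denote by $A_+$ and $A_-$ the suprema of this process over $[y,y+3b]$ and $[y-3b,y]$, measured from its value at $y$. They are independent. Up to a negligible error, $P\{\hat s\ge y\}$ lies between $P\{A_-<A_+\}$ and $P\{A_-\le A_+\}$. Lemma 4.1 applies to both suprema:

- to $A_+$, with parameter $y$, $\vartheta=1$ and $\zeta(t)=R_p'(y+t)$;
- to $A_-$, with parameter $-y$, $\vartheta=-1$ and $\zeta(t)=-R_p'(y-t)$.

The expansion for $A_-$ is continuous in $z$ and vanishes at $z=0$, so it also holds for $P\{A_-<z\}$.

Evaluate the expansion for $A_-$ at $z=A_+$ and take expectations. Its integral term has Lipschitz constant $\tilde O(\varepsilon)$ in $z$, by (4.3). In that term, (3.2) allows us to replace $A_+$ by a variable with density $u_z(y,\cdot)$, at a cost $\tilde O(\varepsilon^2)$. The leading term is
$$
Eu(-y,A_+)=\int_0^\infty P\{A_+>z\}\,u_z(-y,z)\,dz,
$$
and here we insert the expansion for $A_+$. The exponential term in that expansion contributes $\tilde O(\varepsilon^2)$, and $\int_0^\infty\{1-u(y,z)\}u_z(-y,z)\,dz=P\{V(0)\ge y\}$. With
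$$
K_j(y,t)=\int_0^\infty k_j(y,t,z)u_z(-y,z)\,dz=\tilde O(1),
$$
we obtain
$$
\begin{aligned}
P\{\hat s\ge y\}={}&P\{V(0)\ge y\}-\frac\delta3\int_0^\infty u_z(y,z)u_z(-y,z)\,dz+\frac\delta6\int_0^{3b}\{K_3(y,t)+K_3(-y,t)\}\,dt\\
&-\int_0^{3b}\{R_p'(y+t)K_1(y,t)+R_p'(y-t)K_1(-y,t)\}\,dt+\tilde O(\varepsilon^2).
\end{aligned}
$$

The two terms containing $\delta$ are even in $y$. They cancel in
$$
\int_0^b\big[P\{\hat s\ge y\}+1-P\{\hat s\ge-y\}\big]\,dy,
$$
which equals $E|\hat s|$ up to a negligible error. Writing $J_p(s)=R_p'(s)-R_p'(-s)$, we are left with
$$
E|\hat s|=E|V(0)|-\int_0^b\!\!\int_0^{3b}\{K_1(y,t)J_p(y+t)+K_1(-y,t)J_p(y-t)\}\,dt\,dy+\tilde O(\varepsilon^2). \tag{4.9}
$$

The kernel $K_1$ does not depend on $p$, so it suffices to average $J_p$. By (4.8),
$$
\omega^{-1/2}J_p(s)=n^{-1/6}\chi(p)\int_0^s(s-v)\{\psi''(p+\omega(p)v)-\psi''(p-\omega(p)v)\}\,dv,
$$
where $\chi=2(\rho\circ Q)/\psi'$ is Lipschitz. For $|v|\le4b$, the map $p\mapsto p+\omega(p)v$ moves points by $\tilde O(\varepsilon)$ and has derivative $1+\tilde O(\varepsilon)$. Since $\psi''$ is bounded, a change of variables gives
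$$
\int_{5D}^{1-5D}\chi(p)\psi''(p+\omega(p)v)\,dp=\int_{5D}^{1-5D}\chi(p)\psi''(p)\,dp+\tilde O(\varepsilon).
$$
The same holds with $-v$ in place of $v$. Thus $\int_{5D}^{1-5D}\omega^{-1/2}J_p(s)\,dp=\tilde O(n^{-1/2})$ for $|s|\le4b$. With (4.7) and (4.9), this proves (4.6). □

## 5 Edgeworth expansion

Let $\Psi(t,v)=Ee^{i(tT+vS)}$ be the joint characteristic function in the Poisson model. We begin with small frequencies.

**Lemma 5.1.** *For $|t|,|v|\le\ell^2$,*
$$
\Psi(t,v)=e^{-(\sigma^2t^2+v^2)/2}\Big[1+in^{-1/6}\Big\{\beta(\rho(0)+\rho(1))t-\tfrac16\gamma\bar\rho t^3-\tfrac12f_V(0)\bar\rho tv^2\Big\}\Big]+\tilde O(\varepsilon).
$$

**Proof:** We use the following bound from Féray, Méliot and Nikeghbali (2016), Chapter 9. Suppose that $K$ random variables, bounded in absolute value by $\eta$, are indexed by the vertices of a graph of maximal degree $\Delta$. Suppose also that any two disjoint subfamilies not joined by an edge are independent. Then the $k$th cumulant of their sum is at most $2^{k-1}k^{k-2}K(\Delta+1)^{k-1}\eta^k$ in absolute value.

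Divide $[0,1]$ into $K\le n^{1/3}$ blocks with lengths between $D$ and $2D$. Split $tT+vS$ accordingly, assigning $M_0$ and $M_1$ to the end blocks. Each summand depends only on the points in its own block and the adjacent ones, so we can take $\Delta=4$. Each is bounded by some $\eta=\tilde O(n^{-1/6})$ outside an event of negligible probability. Truncating the summands at $\eta$ changes the characteristic function and the first three cumulants by negligible amounts.

After truncation, the cumulant series converges in a disc whose radius tends to infinity. At the point $i$, its terms of order four and higher add up to $O(K\eta^4)=\tilde O(\varepsilon)$. Insert Lemma 3.3 and Theorem 4.1 for the first three terms, and expand the exponential. □

For large frequencies we use the following exact property of the $L_1$ error.

**Lemma 5.2.** *Let $p_0\in[7D,1-7D]$, $\omega=\omega(p_0)$, $q=q(p_0)$ and $B=(p_0,p_0+\omega]$. For each choice of sign there is an event $\mathcal A_\pm$, determined by the points within $2D$ of $p_0$, such that $P(\mathcal A_\pm)\ge c_0$ and the following holds on $\mathcal A_\pm$. The interval $B$ contains at most $q^2+Cq$ points, and adding any $k\le q$ points in $B$ changes $T$ by exactly $\pm kn^{-1/2}$.*

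**Proof:** Choose an absolute constant $L$ so large that, with positive probability,
$$
|W(s)-W(s_0)|+2\le L|s-s_0|\quad\text{whenever }|s-s_0|\ge1,\ s_0\in\{-2,2\}. \tag{5.1}
$$
Let $(c_1,c_2)=(-4-L,-4)$ for the plus sign, and $(c_1,c_2)=(4,4+L)$ for the minus sign. Put $s_1=-2$ and $s_2=2$. We claim that the event
$$
W(s)-(s-c_i)^2\le W(s_i)-(s_i-c_i)^2-2\quad\text{for all }|s-s_i|\ge1,\ i=1,2, \tag{5.2}
$$
has positive probability. Define $w$ by $w(0)=0$ and
$$
w'(s)-2s=\begin{cases}\max(-2s,\,L-2c_1),&s<-2,\\ -(c_1+c_2),&|s|\le2,\\ \min(-2s,\,-L-2c_2),&s>2.\end{cases}
$$
The function $w(s)-(s-c_i)^2$ has slope at least $L$ to the left of $s_i$, and at most $-L$ to the right. Hence $W+w$ satisfies (5.2) when $W$ satisfies (5.1). Since $w'$ is bounded and has compact support, the laws of $W+w$ and $W$ are equivalent. This proves the claim.

Put $p_i=p_0+\omega c_i$ and $r_i=p_0+\omega s_i$. Let $\mathcal A_\pm$ be the event that $B$ contains at most $q^2+Cq$ points and
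$$
H_{p_i}(r)\le H_{p_i}(r_i)-\tfrac32q\quad\text{for all }r\in I_{p_i}\text{ with }|r-r_i|\ge\omega,\ i=1,2.
$$
By (3.3), (5.2) and Chebyshev's inequality, $P(\mathcal A_\pm)\ge c_0$ if $C$ is large enough.

On this event add $k\le q$ points in $B$, and mark the new quantities with a star. The difference $H_p^*-H_p$ is $0$ to the left of $B$, is $k$ to the right of $B$, and lies in $[0,k]$ everywhere. So both $\hat r(p_i)$ and $\hat r^*(p_i)$ lie within $\omega$ of $r_i$. We use the monotonicity in Lemma 2.2 on three ranges of $p$.

For $p\le p_1$, the new maximizer lies to the left of $B$, and hence equals the old one. For $p\ge p_2$, the old maximizer lies to the right of $B$, and hence equals the new one. In particular $M_0$ and $M_1$ are unchanged.

For $p\in[p_1,p_2]$, both maximizers lie in $I=[p_0-3\omega,p_0+3\omega]\subset I_p$. They are both to the right of $p$ for the plus sign, and both to the left of $p$ for the minus sign. By (2.5),
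$$
n^{1/2}(T^*-T)=\pm\int_{p_1}^{p_2}n\{Q(\hat r^*(p))-Q(\hat r(p))\}\frac{\psi'(p)}{\psi(p)^2}\,dp.
$$
The integrand is almost everywhere the derivative of the Lipschitz function $p\mapsto\max_IH_p^*-\max_IH_p$. This function equals $0$ at $p_1$ and $k$ at $p_2$. □

**Lemma 5.3.** *For $|t|\le\sqrt n$ and $|v|\le\pi\sqrt n$,*
$$
|\Psi(t,v)|\le\exp\big[-c_0\ell^{-1}\min\{(|t|+|v|)^2,\,n^{1/3}\}\big].
$$

**Proof:** Apply Lemma 5.2 at the points $7jD\in[7D,1-7D]$, of which there are at least $c_0/D$. Call the corresponding intervals $B_j$, and let $\mathcal F$ be generated by the points outside $\bigcup_jB_j$. Put
$$
G_j=2t\int_{|p-7jD|\le2D}\omega^{-1/2}|Y(p)|\,dp+vn^{-1/2}\Pi(B_j),
$$
where $\Pi(B_j)$ is the number of points in $B_j$. Then $tT+vS-\sum_jG_j$ is $\mathcal F$-measurable. Each $G_j$ depends only on the points within $3D$ of $7jD$, and these neighborhoods are disjoint. So the $G_j$ are conditionally independent given $\mathcal F$, and their conditional characteristic functions are independent. Hence
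$$
|\Psi(t,v)|\le\prod_jE\big|E[e^{iG_j}\mid\mathcal F]\big|. \tag{5.3}
$$

Choose the sign so that $\theta=(v\pm t)/\sqrt n$ satisfies $|\theta|=(|t|+|v|)/\sqrt n$. Then $|\theta|\le\pi+1$, and we may assume $\theta\neq0$. Fix $j$, an integer $1\le k\le q$, and the points outside $B_j$. Let $\nu$ be the Poisson law of the configuration in $B_j$, and let $\nu_0$ be its restriction to $\mathcal A_\pm$. Let $\nu_1$ be the measure obtained from $\nu_0$ by adding $k$ independent uniform points in $B_j$. Both $\nu_0$ and $\nu_1$ have mass $a=P(\mathcal A_\pm\mid\mathcal F)$.

Adding $k$ uniform points to a configuration with law $\nu$ gives a law with density $N(N-1)\cdots(N-k+1)/q^{2k}$ with respect to $\nu$, where $N$ is the total number of points. Under $\nu_1$ we have $N\le q^2+(C+1)q$, and there this density is at most $e^{C+1}$. It follows that $\nu\ge c_0(\nu_0+\nu_1)$.

By Lemma 5.2, $\int e^{iG_j}d\nu_1=e^{ik\theta}\int e^{iG_j}d\nu_0$. Therefore
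$$
\Big|\int e^{iG_j}d\nu\Big|\le1-2c_0a+c_0a|1+e^{ik\theta}|=1-2c_0a\{1-|\cos(k\theta/2)|\}.
$$
Take $k=\max\{1,\lfloor\min(q,1/|\theta|)\rfloor\}$. Then $\frac12\min(q|\theta|,1)\le k|\theta|\le\pi+1$. Since $Ea\ge c_0$, each factor in (5.3) is at most $1-c_0\min(q^2\theta^2,1)$. As $q^2$ has order $n^{2/3}$ and there are at least $c_0n^{1/3}/\ell$ factors, the lemma follows. □

**Proof of Theorem 1.1:** By Lemma 5.3, $\Psi(t,v)$ is negligible in the range of that lemma as soon as $|t|+|v|\ge\ell^2$. If $\sigma$ were zero, Lemma 5.1 would give $\Psi(\ell^2,0)\to1$. Hence $\sigma>0$.

Let $\Psi_n(t)=E[e^{itT}\mid S=0]$, the characteristic function of $T$ for a sample of fixed size $n$. By Fourier inversion and Stirling's formula,
$$
\Psi_n(t)=\frac{1}{2\pi\sqrt n\,P\{S=0\}}\int_{-\pi\sqrt n}^{\pi\sqrt n}\Psi(t,v)\,dv=\frac{1+O(1/n)}{\sqrt{2\pi}}\int_{-\pi\sqrt n}^{\pi\sqrt n}\Psi(t,v)\,dv.
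$$
So $\Psi_n(t)$ is negligible for $\ell^2\le|t|\le\sqrt n$. For $|t|\le\ell^2$, we may restrict the integral to $|v|\le\ell^2$ and apply Lemma 5.1. Integration over $v$ replaces $v^2$ by $1$, and we find $\Psi_n(t)=\Psi_n^*(t)+\tilde O(\varepsilon)$, where
$$
\Psi_n^*(t)=e^{-\sigma^2t^2/2}\Big[1+n^{-1/6}\Big\{m\,it+\tfrac16\gamma\bar\rho\,(it)^3\Big\}\Big].
$$
This is the Fourier–Stieltjes transform of
$$
\Phi_n(x)=\Phi(x/\sigma)-n^{-1/6}\phi(x/\sigma)\Big\{\frac m\sigma+\frac{\gamma\bar\rho}{6\sigma^3}\Big(\frac{x^2}{\sigma^2}-1\Big)\Big\},
$$
and $\Phi_n'$ is bounded uniformly in $n$. Esseen's smoothing inequality (Feller (1971), Section XVI.3) gives
$$
\sup_x|P\{T\le x\mid S=0\}-\Phi_n(x)|\le\frac1\pi\int_{-\sqrt n}^{\sqrt n}\frac{|\Psi_n(t)-\Psi_n^*(t)|}{|t|}\,dt+\frac C{\sqrt n}.
$$
On $\{S=0\}$ we have $|T|\le C\sqrt n$, so the range $|t|\le1/n$ contributes $O(n^{-1/2})$. The range $1/n\le|t|\le\ell^2$ contributes $\tilde O(\varepsilon)$, and the rest is negligible. By Lemma 2.2, the same bound holds for the distribution function of $T_n$. Enlarging $C$ covers the remaining values $n\ge3$. □

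**Proof of Corollary 1.1:** ad (i). By Theorem 1.1 the limit is
$$
\sup_x\phi(x)\Big|\frac m\sigma+\frac{\gamma\bar\rho}{6\sigma^3}(x^2-1)\Big|,
$$
which is positive unless $m=\gamma=0$.

For the example we first show that $\beta>0$. Let $N_+$ and $N_-$ be the maxima of $W(s)-s^2$ over the positive and negative half-lines. The function
$$
c\mapsto\max_{s\in\mathbb R}\{W(s)-s^2+2cs\}-\max_{s\ge0}\{W(s)-s^2+2cs\}
$$
has derivative $-2\{V_+(c)-V(c)\}\le0$ almost everywhere, and vanishes for large $c$. Hence
$$
2\int_0^\infty|V_+(c)-V(c)|\,dc=\max(N_+,N_-)-N_+ .
$$
Since $|V_+(c)-c|\ge|\xi(c)|-|V_+(c)-V(c)|$, we get
$$
\beta\ge2EN_+-E\max(N_+,N_-)=E\min(N_+,N_-)>0.
$$
The density proportional to $2-\eta x-x^2$ satisfies (A1)–(A3) for $0<\eta<1$. As $\eta\downarrow0$, we have $\rho(0)\to\infty$, while $\bar\rho\le C\int_0^1x^{-1/3}dx$ with $C$ independent of $\eta$. So $m>0$ for small $\eta$.

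ad (ii). The correction term in Theorem 1.1 is continuous and even in $x$, so it cancels in $P\{T_n\le\sigma x\}-P\{T_n<-\sigma x\}$.

ad (iii). We use bounded differences, as Devroye (1991) does for $L_1$ errors. Keep the normalization $1/n$ fixed, and add one observation to a sample of size $n-1$. This cannot decrease $U_n(a)$ for any $a$. By the proof of Lemma 2.1, it increases $\int_0^\infty U_n(a)\,da$ by exactly $1/n$. So by (2.4), replacing one observation changes $T_n$ by at most $2/\sqrt n$. McDiarmid's (1989) inequality gives
$$
P\{|T_n-ET_n|>x\}\le2e^{-x^2/2}.
$$
As $T_n$ is tight, $ET_n$ is bounded, and the tails beyond $\pm\ell$ make a negligible contribution to it. Integrating the expansion of Theorem 1.1 over $[-\ell,\ell]$ yields $ET_n=n^{-1/6}m+\tilde O(\varepsilon)$, which is (iii). □
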